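\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\QQ{\mathbb Q}
\def\RR{\mathbb R}
\def\FFF{\mathcal F}
\def\En{\mathcal E}
\def\eps{\varepsilon}
\def\Comp{\mathrm{Comp}}
\def\KL{\mathrm{KL}}

\title{\textbf{Variance Reduction Has Heavy Tails:\\
Tight Probabilistic Guarantees in Non-Convex Finite Sum Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced gradient methods find an $\eps$-stationary point of an average of $n$ smooth functions at the optimal expected cost $O(n+\sqrt n/\eps^2)$. We study the tail of this cost and show that it is heavy. For SARAH with step size $\eta$, epoch length $m$ and mini-batch size $b$, the worst-case tail is a power law with index of order $b/(m\eta^2L^2)$. For its loopless version PAGE, the index is the square root of this quantity. With the usual parameters, both methods therefore have complexity polynomial in the inverse failure probability $1/\delta$. A better gradient estimator cannot make the tail light. Every method in a broad class of constant-step methods, with arbitrary sampling rules and nonlinear estimators, loses a factor $\exp(c\sqrt{\log(1/\delta)})$ if it runs at the optimal expected cost. When tuning to $\delta$ is allowed, the minimax complexity of this class is $\Theta(\sqrt{n\log(1/\delta)}/\eps^2)$ for small $\eps$ and $\delta\ge e^{-n}$. SARAH attains it without projection, clipping or bounded gradients, whereas PAGE needs a full factor $\log(1/\delta)$.

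\medskip
\noindent\textit{\textbf{Keywords:}} variance-reduced method, non-convex optimization, high-probability bound, heavy tails, lower bound
\end{abstract}

\section{Introduction}

We study the finite sum problem
\begin{equation}\label{eq:problem}
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\RR^d,
\end{equation}
in which every $f_i$ is $L$-smooth and may be non-convex, and the starting point satisfies $f(x_0)-\inf f\le\Delta$. The goal is a point with $\|\nabla f(x)\|\le\eps$. Write $T=L\Delta/\eps^2$. Gradient descent needs $O(nT)$ component gradients. The recursive estimator of SARAH \citep{nguyen2017} lowers this to $O(n+\sqrt n\,T)$ in expectation \citep{fang2018,wang2019,li2021}, which is optimal \citep{peng2026}.

A user who runs the algorithm once wants success with probability $1-\delta$. Markov's inequality provides this at a price of $1/\delta$. \citet{zhong2024} asked for a price polylogarithmic in $1/\delta$, from a method that has a constant step size and iterates without knowing $\eps$. They obtained one with Prob-SARAH, which projects onto a compact set and multiplies the mini-batch size in epoch $j$ by roughly $\log(j/\delta)$.

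Their result leaves open whether such changes are needed by the method or only by the proof. There is reason to expect the latter. The increments of the SARAH estimator are conditionally bounded, and plain stochastic gradient descent (SGD) with light-tailed noise has a logarithmic dependence on $1/\delta$ \citep{liu2023}. We show that this expectation is wrong. Unmodified SARAH has a polynomial dependence on $1/\delta$, and a heavy tail persists for a whole class of variance-reduced methods. We also determine the least cost at which this class reaches confidence $1-\delta$.

\subsection{Related Works}
\begin{itemize}
\item \textbf{High-Probability Bounds for Variance Reduction:} \citet{fang2018} analyze SPIDER, whose steps have a length set by $\eps$. Further high-probability analyses of recursive estimators are given by \citet{li2019}, \citet{liujz2023}, \citet{zhong2024} and \citet{luo2026}. These works prove upper bounds that match the in-expectation rates up to logarithmic factors. The closest to ours is Theorem C.2 of \citet{zhong2024}, in which $\sqrt n\,T$ is multiplied by a factor of order $\log(T/\delta)$ plus a doubly logarithmic term in the diameter of the domain. We know of no earlier bound showing that these methods must pay a multiplicative price in $\delta$.
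\item \textbf{Heavy Tails in Stochastic Optimization:} Products of random factors generate power laws \citep{kesten1973}. \citet{gurbuz2021} and \citet{hodgkinson2021} use this to explain heavy-tailed stationary distributions of SGD. Our lower bound for SARAH starts from the same mechanism, but concerns the time needed to reach a stationary point. \citet{sadiev2023} show that SGD can depend polynomially on $1/\delta$ when the noise has only a finite variance. In our example each sample is a fair random sign.
\item \textbf{Lower Bounds for Finite Sums:} \citet{peng2026} prove the bound $\Omega(n+\sqrt n\,T)$ for all randomized algorithms at constant failure probability, by hiding the descent direction in weakly biased signs. Our general lower bound also uses weakly biased signs. Here they make an uphill path look like a downhill one.
\end{itemize}

\subsection{Our Contributions}
\begin{itemize}
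\item \textbf{The tail index of SARAH and PAGE:} We prove upper and lower power-law bounds whose exponents agree up to a universal factor (Theorems \ref{thm:upper} and \ref{thm:power}). The lower bound holds in two dimensions and applies to every rule for selecting an output among the iterates.
\item \textbf{A lower bound for arbitrary estimators:} Theorem \ref{thm:general} covers every constant-step method that has preset batch sizes, queries its own iterates, makes no error in noise-free directions, and enjoys the usual guarantee in expectation. At the optimal expected cost, none of them has a polylogarithmic dependence on $1/\delta$.
\item \textbf{The optimal price of confidence:} The best complexity in this class is $\Theta(\sqrt{n\log(1/\delta)}\,T)$, and SARAH attains it (Corollary \ref{cor:main}). Compared with Prob-SARAH, this halves the exponent of $\log(1/\delta)$ and removes the logarithm of the horizon and the compact domain. The best complexity of PAGE is $\Theta(\sqrt n\log(1/\delta)\,T)$. Fixed and random epoch lengths give the same rate in expectation, but different rates in probability.
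\end{itemize}

\subsection{Notation}
Norms are Euclidean and logarithms are natural. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $a_+=a\vee0$. The letters $c,C$ denote positive universal constants that may change between occurrences. For a run $(x_t)$ with step size $\eta$, put
\[
\tau_\eps=\min\{t:\|\nabla f(x_t)\|\le\eps\},\qquad
T=\frac{L\Delta}{\eps^2},\qquad H=\frac{\Delta}{16\eta\eps^2}=\frac{T}{16\eta L}.
\]
Up to a constant, $H$ is the number of iterations predicted by the analysis in expectation.

\section{The Recursive Gradient Algorithm}

Algorithm \ref{alg} computes a full gradient at certain times, called checkpoints, and updates its estimate recursively in between. Time $0$ is always a checkpoint, and an epoch runs from one checkpoint to the next. In \emph{SARAH}, taken in the form of \citet{wang2019}, the checkpoints are the multiples of an integer $m$. In \emph{PAGE} \citep{li2021}, each $t\ge1$ is a checkpoint independently with probability $1/m$, for a real $m\ge1$.

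\begin{algorithm}[h]
\caption{Stochastic recursive gradient (SARAH and PAGE)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, step size $\eta$, mini-batch size $b$, epoch parameter $m$
\FOR{$t=0,1,2,\ldots$}
\IF{$t$ is a checkpoint}
\STATE $v_t\leftarrow\nabla f(x_t)$
\ELSE
\STATE draw $i_1,\ldots,i_b$ independently and uniformly from $\{1,\ldots,n\}$
\STATE $v_t\leftarrow v_{t-1}+\frac1b\sum_{k=1}^b\big(\nabla f_{i_k}(x_t)-\nabla f_{i_k}(x_{t-1})\big)$
\ENDIF
\STATE $x_{t+1}\leftarrow x_t-\eta v_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The tails of both methods are governed by the single number
\[
\kappa=\frac{m\,\eta^2L^2}{b}.
\]
The usual parameters make $\kappa$ a constant. For example, $m=b=\lceil\sqrt n\rceil$ and $\eta=1/(4L)$ give $\kappa=1/16$. The iteration uses neither $\eps$ nor $\Delta$. Appendix \ref{app:stop} adds a stopping rule to SARAH that returns a certified point.

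\section{Theoretical Results}

\subsection{Technical Assumptions}

\begin{assumption}[Smoothness and initial gap]\label{ass}
Every $\nabla f_i$ is $L$-Lipschitz on $\RR^d$, and $f(x_0)-\inf f\le\Delta$.
\end{assumption}

An \emph{instance} is a finite sum and a starting point that satisfy Assumption \ref{ass}, in any dimension. A \emph{query} returns $f_i(x)$ and $\nabla f_i(x)$ for one pair $(i,x)$. Our general lower bound concerns the following class.

\begin{definition}[Variance-reduced method]\label{def:vr}
Fix $n$, $L$, a step size $\eta\le1/L$ and a constant $C_0\ge1$. A randomized algorithm with iterates $x_{t+1}=x_t-\eta v_t$ is a \emph{variance-reduced method} if it has the following properties on every instance, whatever the value of $\Delta$.
\begin{enumerate}
\item[(V1)] \emph{Preset batch sizes.} Iteration $t$ makes at most $N_t$ queries, at points among $x_0,\ldots,x_t$, and computes $v_t$ from all answers so far and the internal randomness. The sequence $(N_t)$ is fixed, or drawn in advance from a law that does not depend on the instance.
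\item[(V2)] \emph{No error without noise.} If a vector $u$ satisfies $\langle\nabla f_i(x)-\nabla f(x),u\rangle=0$ for all $i$ and $x$, then $\langle v_t-\nabla f(x_t),u\rangle=0$ for all $t$.
\item[(V3)] \emph{The guarantee in expectation.} $\eta\sum_{t\ge0}\EE\|\nabla f(x_t)\|^2\le C_0\,(f(x_0)-\inf f)$.
\end{enumerate}
\end{definition}

The indices may be chosen adaptively, and $v_t$ may be biased and nonlinear in the answers. Appendix \ref{app:assume} discusses which algorithms the definition includes.

A method has \emph{cost $B$ per iteration} if $\EE\sum_{s<t}N_s\le n+Bt$ for all $t$. For Algorithm \ref{alg} we take $B=n/m+2b$. Let $t_\delta$ be the least $t$ such that $\PP(\tau_\eps>t)\le\delta$ on every instance, and define
\[
\Comp(\eps,\delta)=n+B\,t_\delta .
\]

\subsection{Main Results on Complexity}

The upper bound controls the function value and the accumulated gradients together. Put
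\begin{equation}\label{eq:energy}
\En_t=f(x_t)-\inf f+\sum_{s<t}\Big(\frac\eta2\|\nabla f(x_s)\|^2+\frac\eta8\|v_s\|^2\Big).
\end{equation}

\begin{theorem}[Power-law upper bound]\label{thm:upper}
Let Assumption \ref{ass} hold and let $\eta\le1/(2L)$. Let $p\ge1$ satisfy
\[
16(2p-1)\kappa\le1\ \text{ for SARAH},\qquad 16p(2p-1)\kappa\le1\ \text{ for PAGE}.
\]
Then $\EE\,\En_t^p\le\Delta^p$ for all $t$, and for every $A>0$ and $\eps>0$,
\[
\PP(\tau_\eps>32AH)\le\PP\Big(\sup_t\En_t\ge A\Delta\Big)\le A^{-p}.
\]
\end{theorem}

For $\kappa\le1/16$ one may take $p=1\vee(32\kappa)^{-1}$ for SARAH and $p=1\vee(32\kappa)^{-1/2}$ for PAGE. Both exponents have the right order.

\begin{theorem}[Power-law lower bound]\label{thm:power}
There is a universal constant $C_*$ with the following property. Let $n$ be even, $\eta\le1/(2L)$, $\kappa\le1$ and $A\ge2$. Set
\[
(M,\alpha)=(m,\ \kappa^{-1})\ \text{ for SARAH},\qquad
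(M,\alpha)=\big(\lceil m/\sqrt\kappa\,\rceil,\ \kappa^{-1/2}\big)\ \text{ for PAGE with } m\ge2 .
\]
If $M\eta L\ge640$ and $H\ge C_*M\log A$, then there is an instance in $\RR^2$ on which
\[
\PP(\tau_\eps>AH)\ge A^{-C_*\alpha}.
\]
\end{theorem}

Some lower bound on the epoch length is needed, since $m=1$ is gradient descent. The condition on $H$ holds once $\eps$ is small. With $m=b=\lceil\sqrt n\rceil$, $\eta=1/(4L)$, large $n$ and small $\eps$, the two theorems give
\[
c\sqrt n\,T\,\delta^{-c}\le\Comp(\eps,\delta)\le C\sqrt n\,T\,\delta^{-1}
\]
for both methods. Markov's inequality is thus correct up to the constant in the exponent. The theorems also show that, at this step size, SARAH finishes in $O(H)$ iterations with probability $1-\delta$ only if $b/m$ is at least of order $\log(1/\delta)$. This part of the enlargement of the mini-batches in Prob-SARAH is necessary.

The next theorem makes no assumption on the form of the estimator.

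\begin{theorem}[Lower bound for all variance-reduced methods]\label{thm:general}
Let $n\ge64$ be even, $T\ge16$ and $\delta\le1/9$, and put $\lambda=n\wedge\log(1/\delta)$. Take any variance-reduced method, and let $Q=n\vee\EE\sum_{t<H}N_t$. There is an instance on which
\[
\PP\left(\tau_\eps>\frac H{16}\exp\Big(\frac{c\sqrt{n\lambda}\;T}{C_0\,Q}\Big)\right)>\delta .
\]
\end{theorem}

A method that runs at the optimal expected cost has $C_0=O(1)$ and $Q=O(\sqrt n\,T)$. With probability above $\delta$ it is then slowed by a factor of order $e^{c\sqrt\lambda}$, which eventually exceeds every power of $\lambda$. A method can reduce this factor by spending more on each iteration, and the best trade-off is as follows.

\begin{corollary}[Optimal complexity]\label{cor:main}
Let $n\ge64$ be even and $\delta\le1/9$.
\begin{enumerate}
\item[(a)] Fix $C_0\ge2$ and let $T\ge16\sqrt n$. The infimum of $\Comp(\eps,\delta)$ over all variance-reduced methods is
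\[
\Theta\Big(\big(\sqrt{n\log(1/\delta)}\wedge n\big)\,\frac{L\Delta}{\eps^2}\Big),
\]
with constants that depend only on $C_0$. SARAH attains this order.
\item[(b)] Let $T\ge16\sqrt n\log^2(1/\delta)$. The infimum of $\Comp(\eps,\delta)$ over all parameters of PAGE with $\eta\le1/(2L)$ and $\kappa\le1$ is
\[
\Theta\Big(\big(\sqrt n\log(1/\delta)\wedge n\big)\,\frac{L\Delta}{\eps^2}\Big).
\]
\end{enumerate}
\end{corollary}

\subsection{Proof Sketch}

The error $e_t=v_t-\nabla f(x_t)$ is a martingale within an epoch, and its increments have random bounds proportional to $\|v_t\|$. \citet{zhong2024} handle these bounds by a union over their possible magnitudes and over all iterations. We take a power of the Lyapunov function instead. One step raises the conditional $L^p$ norm of $\|e_t\|^2$ by $O(p\eta^2L^2\|v_t\|^2/b)$, and this error can do damage for at most $m$ further steps. The same step earns a descent of order $\eta\|v_t\|^2$. The descent pays for the damage when $p\kappa$ is small, whatever the size of $\|v_t\|$, so the $p$th power is a supermartingale. In PAGE the $p$th moment is dominated by epochs of length $pm$, and the requirement becomes that $p^2\kappa$ be small.

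For Theorem \ref{thm:power}, consider a shallow quadratic bowl of curvature about $1/(\eta m)$. With probability $e^{-O(1/\kappa)}$ the samples of an epoch show no curvature, and SARAH crosses the bowl and climbs higher on the other side. About $\log A$ such epochs multiply the function value by $A$. At that height the bowl gives way to a long slope with gradient $2\eps$, which takes about $AH$ iterations to descend.

For Theorem \ref{thm:general} we know nothing about the estimator, so we use (V3) to drive the method. We choose a stretch of iterations in which it reads at most $n/4$ components. On a decoy instance, (V3) forces it to move quickly down a curved valley during this stretch. A small bias in the components makes the same path go uphill, and with probability above $\delta$ the method follows it anyway. By (V2), a noise-free coordinate then acts as a ratchet and prevents a return.

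\section{Conclusion}

The usual guarantee in expectation obliges a variance-reduced method to move fast wherever its samples indicate a steep descent. When the samples mislead it, it climbs just as fast, and this makes the tail of its running time heavy. Within the class of Definition \ref{def:vr}, confidence costs a factor $\sqrt{\log(1/\delta)}$, and SARAH with shorter epochs and larger mini-batches is optimal. The lower bounds do not extend to algorithms that clip steps, undo them, or adapt their batch sizes. They show that doing better requires leaving the class. We have not optimized the constants, and the exact constant in the tail index remains open.

\appendix

\section{Remarks and Examples for Assumptions}\label{app:assume}

SARAH and PAGE satisfy (V1). Their errors are linear combinations of vectors $\nabla f_i(x_s)-\nabla f(x_s)$, which gives (V2). For $\eta\le1/(2L)$ and $\kappa\le1/16$, Theorem \ref{thm:upper} with $p=1$ gives (V3) with $C_0=2$. Gradient descent also belongs to the class with $C_0=2$, and so does SVRG, for some constant $C_0$, with the parameters of \citet{reddi2016}. The definition allows importance sampling, sampling without replacement, robust averaging and the use of function values, as long as (V2) and (V3) hold.

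Normalized or clipped steps, line searches and restarts violate (V2), because they depart from gradient descent even when all components coincide. So do estimators built on a table of stale gradients, such as SAGA. Batch sizes that react to the observed gradients violate (V1).

\section{Stop Guarantee}\label{app:stop}

Add the following test at the end of every epoch of SARAH. Take the iterate of that epoch with the smallest $\|v_t\|$, compute its full gradient, and return it if the norm is at most $\eps$. Only the test uses $\eps$, so the method is $\eps$-semi-independent in the sense of \citet{zhong2024}.

\begin{proposition}\label{prop:stop}
Let Assumption \ref{ass} hold and suppose $p=\log(2/\delta)\in[1,n]$. Take $\eta=1/(2L)$, $m=\lfloor\sqrt{n/p}\rfloor$ and $b=\lceil8p\rceil m$. Every returned point is $\eps$-stationary. With probability at least $1-\delta$, a point is returned within $O(n+\sqrt{n\log(2/\delta)}\,T)$ queries.
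\end{proposition}

The proof is at the end of Appendix \ref{app:proofs}.

\section{Technical Lemmas}

The first lemma is a form of the uniform smoothness of $L^{2p}$; see \citet{pinelis1994} and \citet{rio2009}. \citet{huang2022} use the same property for random matrix products. We include the short proof.

\begin{lemma}\label{lem:moment}
Let $Z_1,\ldots,Z_b$ be independent centered random vectors with $\|Z_k\|\le r$. For $p\ge1$, $a\ge0$ and a fixed vector $y$,
\[
\Big(\EE\Big(a+\big\|y+\textstyle\sum_kZ_k\big\|^2\Big)^p\Big)^{1/p}\le a+\|y\|^2+(2p-1)\,b\,r^2 .
\]
\end{lemma}
\begin{proof}
By continuity assume $a>0$. Fix $k$, and set $Y=y+\sum_{j<k}Z_j$, $X_s=a+\|Y+sZ_k\|^2$ and $u(s)=\EE X_s^p$. Then $u'(0)=0$, and by the Cauchy--Schwarz and Jensen inequalities,
\[
u''=\EE\big[4p(p-1)X_s^{p-2}\langle Y+sZ_k,Z_k\rangle^2+2pX_s^{p-1}\|Z_k\|^2\big]\le2p(2p-1)r^2u^{1-1/p}.
\]
Hence $(u^{1/p})''\le\frac1pu^{1/p-1}u''\le2(2p-1)r^2$, and $u(1)^{1/p}\le u(0)^{1/p}+(2p-1)r^2$. Sum over $k$.
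\end{proof}

\begin{lemma}\label{lem:geo}
Let $\PP(K=k)=\frac1m(1-\frac1m)^k$ for $k\ge0$, and let $X(k)=a_0+a_1k$ with $a_0,a_1\ge0$. For $p\ge1$ we have $\EE[KX(K)^{p-1}]\le pm\,\EE X(K)^{p-1}$.
\end{lemma}
\begin{proof}
The function $\phi(k)=kX(k)^{p-1}$ has $\phi(0)=0$ and $\phi'\le pX^{p-1}$. Since $\PP(K\ge k)=m\PP(K=k)$,
\[
\EE\phi(K)=\sum_{k\ge1}\big(\phi(k)-\phi(k-1)\big)\PP(K\ge k)\le pm\sum_{k\ge1}X(k)^{p-1}\PP(K=k).\qedhere
\]
\end{proof}

\begin{lemma}[Change of measure]\label{lem:kl}
For probability measures $\PP,\QQ$ and an event $E$ with $\QQ(E)>0$,
\[
\PP(E)\ge\exp\Big(-\frac{\KL(\QQ\|\PP)+\log2}{\QQ(E)}\Big).
\]
\end{lemma}
\begin{proof}
Apply the data processing inequality to the indicator of $E$. The binary entropy is at most $\log 2$, so $\KL(\QQ\|\PP)\ge\QQ(E)\log(1/\PP(E))-\log2$.
\end{proof}

\begin{lemma}\label{lem:slope}
If $T\ge8$, there is an $L$-smooth function $S:\RR\to[0,\infty)$ with $S(0)\le\Delta/2$ such that gradient descent from $w_0=0$ has $|S'(w_t)|=2\eps$ for all $t\le H$.
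\end{lemma}
\begin{proof}
Let $S'=-2\eps$ up to $w=\Delta/(8\eps)$. After that let $S'$ increase with slope $L$ until it vanishes, and let $S=0$ from there on. Then $S(0)=\Delta/4+2\eps^2/L\le\Delta/2$, and $w_t=2\eps\eta t\le\Delta/(8\eps)$ for $t\le H$.
\end{proof}

Both lower bounds add $S(w)$ to every component, in a separate noise-free coordinate $w$. This ensures $\tau_\eps>H$ whatever the other coordinates do.

\section{Proofs of Main Theorems}\label{app:proofs}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Let $\FFF_t$ be generated by the run up to and including the computation of $v_t$. Thus $x_{t+1}$ and $\En_{t+1}$ are $\FFF_t$-measurable. Write $e_t=v_t-\nabla f(x_t)$ and $d_t=\frac\eta8\|v_t\|^2$. Smoothness gives
\[
f(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|^2-\frac\eta2(1-\eta L)\|v_t\|^2+\frac\eta2\|e_t\|^2 .
\]
Since $\eta L\le1/2$, it follows that
\begin{equation}\label{eq:descent}
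\En_{t+1}+d_t\le\En_t+\frac\eta2\|e_t\|^2 .
\end{equation}
Let $t+G_t$ be the first checkpoint after $t$, and define
\[
\Phi_t=\En_t+\frac\eta2G_t\|e_t\|^2 .
\]
This is a variant of the Lyapunov function of \citet{li2021}, with the actual waiting time in place of its mean.

Draw a mini-batch at every time, including checkpoints, and let
\[
\xi_{t+1}=\frac1b\sum_{k=1}^b\big(\nabla f_{i_k}(x_{t+1})-\nabla f_{i_k}(x_t)-\nabla f(x_{t+1})+\nabla f(x_t)\big).
\]
Given $\FFF_t$ and $G_t$, this is a sum of $b$ independent centered vectors of norm at most $2\eta L\|v_t\|/b$. Put $K=G_t-1$. If $K=0$ then $e_{t+1}=0$. Otherwise $e_{t+1}=e_t+\xi_{t+1}$ and $G_{t+1}=K$. In both cases
\[
\Phi_{t+1}=\En_{t+1}+\frac\eta2K\|e_t+\xi_{t+1}\|^2 .
\]
Let $\beta=16(2p-1)\kappa/m$, and for $s\in[0,1]$ set
\[
X_s=\En_{t+1}+(1-s)d_t+K\Big(\frac\eta2\|e_t\|^2+s\beta d_t\Big).
\]
Lemma \ref{lem:moment} gives $\EE[\Phi_{t+1}^p\mid\FFF_t,G_t]\le X_1^p$, and \eqref{eq:descent} gives $X_0\le\Phi_t$. Moreover,
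\[
\frac{d}{ds}\EE[X_s^p\mid\FFF_t]=p\,d_t\,\EE\big[X_s^{p-1}(\beta K-1)\mid\FFF_t\big].
\]
For SARAH this is nonpositive because $K\le m$ and $\beta m\le1$. For PAGE, $K$ is geometric and independent of $\FFF_t$, so it is nonpositive by Lemma \ref{lem:geo} and $\beta pm\le1$.

Therefore $\Psi_t=\EE[\Phi_t^p\mid\FFF_t]$ is a nonnegative supermartingale. It satisfies $\Psi_t\ge\En_t^p$, and $\Psi_0\le\Delta^p$ because $e_0=0$. This proves the moment bound, and Ville's maximal inequality gives $\PP(\sup_t\En_t\ge A\Delta)\le A^{-p}$. Finally, if $\tau_\eps>32AH$, then $t=\lfloor32AH\rfloor+1$ satisfies $\En_t\ge\eta t\eps^2/2\ge A\Delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:power}}]
Put $\mu=160/(\eta M)\le L/4$ and $\kappa'=M\eta^2L^2/b$. For both methods, $1/\alpha\le\kappa'\le2$. Let $a_i=1$ for half of the indices and $a_i=-1$ for the others. We use
\[
f_i(y,w)=h(y)+a_i\frac L4y^2+S(w),\qquad (y_0,w_0)=\big(\sqrt{\Delta/\mu},\,0\big),
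\]
where $h\ge0$, $h(y_0)=\Delta/2$, and $h'$ is piecewise linear with slopes in $[-2\mu,\mu]$. Any such choice is an instance. In this proof $v_t$ denotes the $y$-coordinate of the estimator. Within an epoch,
\begin{equation}\label{eq:mult}
v_{t+1}=v_t\Big(1-\eta h_t-\frac{\eta L}2\bar a_{t+1}\Big),
\end{equation}
where $h_t\in[-2\mu,\mu]$ is a secant slope of $h'$ and $\bar a_{t+1}$ is the mean of $b$ fair signs. The factor is at least $1/2$, so $y$ moves in one direction throughout an epoch.

\emph{Step 1: one epoch on a quadratic.} Call the run with $h(y)=\mu y^2/2$ the reference run. For each epoch draw the first $2M$ mini-batches in advance, independently of the epoch length $G$, and number them from $1$. Put $u_k=\eta\mu+\eta L\bar a_k/2$ and $\Pi_k=\prod_{l=1}^k(1-u_l)$. The epoch multiplies $y$ by $1-\eta\mu\sum_{k=0}^{G-1}\Pi_k$. Call the epoch \emph{amplifying} if
\[
M\le G\le2M\qquad\text{and}\qquad\tfrac1{32}\le\Pi_k\le4\ \text{ for all }k\le2M .
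\]
Then $5\le\eta\mu\sum_{k<G}\Pi_k\le1280$, so $y$ changes sign and $|y|$ grows at least fourfold.

Let $\QQ$ make the $2Mb$ signs independent with mean $-2\mu/L$. Under $\QQ$ each $u_k$ is centered, $|u_k|\le1/2$ and $\EE u_k^2\le\eta^2L^2/(4b)$. Thus $\Pi$ is a positive martingale and $\QQ(\max_k\Pi_k>4)\le1/4$. From $1/(1-u)\le1+u+2u^2$ we get $\EE_\QQ[1/\Pi_{2M}]\le e^{\kappa'}\le e^2$. Doob's inequality for the submartingale $1/\Pi$ gives $\QQ(\min_k\Pi_k<1/32)\le e^2/32<1/4$. So the condition on $\Pi$ has $\QQ$-probability at least $1/2$. Also
\[
\KL(\QQ\|\PP)\le2Mb\,(2\mu/L)^2\le C/\kappa'\le C\alpha .
\]
The condition on $G$ always holds for SARAH. For PAGE, since $M\ge m\ge2$, it has probability at least $\frac12e^{-2M/m}\ge\frac12e^{-4\alpha}$. By Lemma \ref{lem:kl} and $\alpha\ge1$, the epochs are amplifying independently, each with probability at least $e^{-C\alpha}$.

\emph{Step 2: many epochs.} Let $J=3+\lceil\log_{16}A\rceil$ and $R_0=4^{J-2}y_0$. Let $Y_j$ be the reference position after $j$ epochs. Suppose that the first $J$ epochs are amplifying. Then $|Y_0|\le R_0$ and $|Y_J|\ge16R_0$. The sequence $|Y_0|,\ldots,|Y_J|$ has ratios at least $4$, so it cannot meet both $(R_0,2R_0]$ and $(2R_0,4R_0]$. Hence there is a deterministic $R\in\{R_0,2R_0\}$ for which the event
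\[
E=\{\text{the first $J$ epochs are amplifying, and }|Y_j|\notin(R,2R]\text{ for all }j\le J\}
\]
has probability at least $\frac12e^{-C\alpha J}$.

\emph{Step 3: the instance.} We have $\mu^2R^2\ge\mu\Delta=2560\,\eps^2H/M$. By taking $C_*$ large, we may therefore assume that $\mu R/\eps$ exceeds any given universal constant and that $2MJ\le H$. Put $\ell=\mu R^2/(8\eps)$. Let $h$ be the even function with $h(0)=0$ whose derivative on $[0,\infty)$
\begin{itemize}
\item equals $\mu y$ on $[0,R]$,
\item falls linearly from $\mu R$ to $-2\eps$ on $[R,2R]$,
\item equals $-2\eps$ on $[2R,2R+\ell]$, and then rises with slope $\mu$ to $0$ and stays there.
\end{itemize}
All slopes of $h'$ lie in $[-2\mu,\mu]$. Moreover $h(2R)\ge\mu R^2/2$, and the total decrease after $2R$ is $\mu R^2/4+2\eps^2/\mu\le\mu R^2/2$. So $h\ge0$.

Run the algorithm on this instance with the randomness of the reference run. On $E$, let $j$ be the first index with $|Y_j|>R$; then $|Y_j|>2R$. During the first $j-1$ epochs the reference run stays in $[-R,R]$, so the two runs agree. In epoch $j$, each factor in \eqref{eq:mult} lies between $1$ and $1+6\eta\mu$ times the reference factor. The displacement therefore lies between $1$ and $e^{12\eta\mu M}$ times the reference displacement, and $\eta\mu M=160$. Hence, on $E$, some checkpoint at a time at most $2MJ\le H$ satisfies
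\begin{equation}\label{eq:landed}
2R<|y|\le C_1R
\end{equation}
for a universal $C_1$. We may assume $C_1R\le\ell/2$.

\emph{Step 4: the slow descent.} Condition on the run up to the first checkpoint that satisfies \eqref{eq:landed}, and apply the strong Markov property. If the part of $h$ with derivative $\pm2\eps$ extended to infinity, \eqref{eq:mult} would hold with $h_t=0$. The run would then move outwards with $\EE|v_t|=2\eps$ at every step. By Markov's inequality, with probability at least $1/2$ it would move at most $\ell/2$ in $\lfloor\ell/(8\eps\eta)\rfloor$ steps. On that event the actual run is the same, and $|h'|=2\eps$ at all these iterates. The earlier iterates are not $\eps$-stationary, by Lemma \ref{lem:slope}. Since $\ell/(8\eps\eta)\ge16^{J-2}H/4\ge AH$, we conclude that
\[
\PP(\tau_\eps>AH)\ge\tfrac14e^{-C\alpha J}\ge A^{-C_*\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:general}}]
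\emph{Step 1: parameters.} Set
\[
\theta=\frac2n\Big\lfloor\frac{\sqrt{n\lambda}}8\Big\rfloor,\qquad L'=\frac L{128},\qquad\mu=\frac{\theta L'}{32}.
\]
Then $\frac18\sqrt{\lambda/n}\le\theta\le\frac14\sqrt{\lambda/n}\le\frac14$. Let $K=\lceil32Q/n\rceil\le33Q/n$ and $W=\lfloor H/K\rfloor$. One of the first $K$ blocks of $W$ consecutive iterations has an expected query allowance $\EE\sum N_t$ of at most $Q/K\le n/32$. Call it the \emph{window}, and let $t_0$ be its first iteration, so that $t_0+W\le H$. Since $\eta\mu\le1$ and $\eta\mu H=\mu\Delta/(16\eps^2)$,
\[
J:=\Big\lfloor\frac{\eta\mu W}{816\,C_0}\Big\rfloor\ \ge\ \frac{c\sqrt{n\lambda}\;T}{C_0\,Q}-2 .
\]
It suffices to find an instance with $\PP(\tau_\eps>4^JH)>\delta$. If $J=0$, take $f_i=S$ and use (V2) and Lemma \ref{lem:slope}. Assume $J\ge1$, and put
\[
D_j=2^j\sqrt{\Delta/(4\mu)},\qquad Z=D_J,\qquad Z'=2Z+\frac{\mu Z^2}{2\eps}.
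\]
Since $\eta\mu H\ge816$, we have $\mu^2Z^2\ge\mu\Delta\ge4\eps^2$.

\emph{Step 2: the functions.} Let $\chi(u)$ equal $0$ for $u\le0$, $2u^2$ on $[0,\frac12]$, $1-2(1-u)^2$ on $[\frac12,1]$, and $1$ for $u\ge1$. Then $0\le\chi'\le2$ and $\chi'$ is $4$-Lipschitz. Define the $\mu$-Lipschitz function
\[
\gamma(z)=\begin{cases}\mu z_+,&z\le Z,\\ \mu(2Z-z)\vee2\eps,&Z\le z\le Z',\\ \big(2\eps-\mu(z-Z')\big)_+,&z\ge Z'.\end{cases}
\]
Its total integral is at most $3\mu Z^2$. For $x=(w,z,y^0,\ldots,y^{J-1})$ and $a\in[-1,1]^n$, let $f_i=F+a_i\psi$, where
\begin{align*}
F(x)&=S(w)-\int_0^z\gamma(u)\,du+L'\sum_{j<J}D_j^2\,\chi\Big(2\chi\Big(\frac z{D_j}-1\Big)-\frac{y^j}{D_j}\Big),\\
\psi(x)&=L'\sum_{j<J}D_j^2\,\chi\Big(\frac{y^j}{D_j}\Big).
\end{align*}
Start at $w=0$, $y=0$ and $z=D_0(1+\eta\mu)^{-t_0}$.

The $j$th summand of $F$ varies with $z$ only on $(D_j,2D_j)$, and these intervals are disjoint. So the Hessian of $f_i$, which exists almost everywhere, is block diagonal. The $w$-block has norm at most $L$. Every other block has norm at most $\mu+(4\cdot17+2\cdot8+4)L'\le L$. Hence each $f_i$ is $L$-smooth.

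Call $a\in\{\pm1\}^n$ \emph{balanced} if its mean is $0$ and \emph{biased} if its mean is $\theta$. Both kinds exist, because $n/2$ and $\theta n/2$ are integers. We check that a biased $a$ gives an initial gap of at most $\Delta$. In this case $f=F+\theta\psi$. Since $\chi(2-u)+\theta\chi(u)\ge\theta$ for every $u$,
\[
f(x)\ge-\int_0^z\gamma(u)\,du+32\mu\sum_{j<J:\ 2D_j\le z}D_j^2 .
\]
For $z\le2D_0$ the right side is at least $-2\mu D_0^2=-\Delta/2$. For $z\in[D_j,2D_j]$ with $1\le j<J$, it is at least $-2\mu D_j^2+8\mu D_j^2\ge0$. For $z\ge Z$, it is at least $-3\mu Z^2+8\mu Z^2\ge0$. As $f(x_0)\le S(0)\le\Delta/2$, the gap is at most $\Delta$.

\emph{Step 3: two facts that hold for every $a$.} First, consider $a=0$. By (V2) the method is then gradient descent. It keeps $y=0$ up to time $t_0$ and arrives at $z_{t_0}=D_0$. Both $\psi$ and $\nabla\psi$ vanish where $y=0$. By (V1), the answers before the window and the iterates $x_0,\ldots,x_{t_0}$ are therefore the same for every $a$.

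Second, $\psi$ does not depend on $z$, so (V2) gives $z_{t+1}=z_t-\eta\,\partial_zF(x_t)$. For fixed $y$, the map $z\mapsto z-\eta\,\partial_zF$ is nondecreasing because $\eta L\le1$. It sends $D_j$ to $(1+\eta\mu)D_j$ for each $j\le J$. Hence, whatever the method does with $y$,
\begin{equation}\label{eq:ratchet}
z_t\ge D_j\ \Longrightarrow\ z_{t+1}\ge D_j,\qquad\qquad z_t\le Z\ \Longrightarrow\ z_{t+1}\le2Z .
\end{equation}
For $1\le j\le J$, let $t_j$ be the first time at which $z_t\ge D_j$.

\emph{Step 4: for balanced $a$, the method reaches $Z$ quickly.} Here $f=F$. Fix $j<J$. By \eqref{eq:ratchet}, $z_t\in[D_j,2D_j)$ whenever $t_j\le t<t_{j+1}$. At such a point take the direction with $z$-component $1$, $y^j$-component $2\chi'(z/D_j-1)$, and all other components $0$. Its squared norm is at most $17$, and the derivative of $F$ along it is $-\mu z$. Therefore
\begin{equation}\label{eq:steep}
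\|\nabla f(x_t)\|^2\ge\mu^2D_j^2/17\qquad\text{for }t_j\le t<t_{j+1}.
\end{equation}
Now replace $\gamma$ by $\mu\,(z\wedge(4D_j-z))_+$. The components stay $L$-smooth and are unchanged on $\{z\le2D_j\}$. By (V1), the run is unchanged up to time $t_{j+1}$. The new initial gap is at most $\Delta/2+4\mu D_j^2\le6\mu D_j^2$. Applying (V3) to this instance and using \eqref{eq:steep}, we obtain, inductively in $j$, that $t_{j+1}$ is almost surely finite and
\[
\EE(t_{j+1}-t_j)\le\frac{102\,C_0}{\eta\mu}.
\]
Summing gives $\EE(t_J-t_0)\le W/8$. Let $E$ be the event that $t_J\le t_0+W$ and that the allowances $N_t$ of the window add up to at most $n/4$. Two applications of Markov's inequality show that $E$ has probability at least $3/4$ for every balanced $a$.

\emph{Step 5: from balanced to biased.} Let $\QQ$ and $\PP$ be the laws of the experiment when $a$ is uniform on the balanced and on the biased vectors, respectively. By Step 3, the event $E$ is determined by the internal randomness and by the first $\lfloor n/4\rfloor$ distinct entries of $a$ read in the window. If fewer are read, reveal further entries to reach this number.

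Suppose that $l<n/4$ entries have been revealed. The remaining ones are exchangeable, so it does not matter how the next index is chosen. Under $\QQ$ the next entry is $+1$ with some probability $q\in[\frac13,\frac23]$. Under $\PP$ this probability is
\[
q'=q+\frac{\theta n}{2(n-l)}\le q+\frac{2\theta}3\le\frac56 .
\]
The divergence of this step is at most $(q'-q)^2/(q'(1-q'))\le4\theta^2$. By the chain rule, the divergence between the two laws of the internal randomness and the revealed entries is at most $n\theta^2\le\lambda/16$. Lemma \ref{lem:kl} and $\delta\le1/9$ now give
\[
\PP(E)\ge2^{-4/3}e^{-\lambda/12}>\tfrac13\,\delta^{1/12}>\delta .
\]
So $E$ has probability above $\delta$ for some fixed biased $a$. This is our instance.

\emph{Step 6: the slow descent.} On $E$ we have $t_J\le H$, so by Lemma \ref{lem:slope} no iterate up to time $t_J$ is $\eps$-stationary. By \eqref{eq:ratchet}, $Z\le z_{t_J}\le2Z$. For $z\ge Z$ we have $\partial_zf=-\gamma(z)$ for every $y$. The map $z\mapsto z+\eta\gamma(z)$ is nondecreasing, and $\gamma=2\eps$ on $[2Z,Z']$. By induction,
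\[
Z\le z_{t_J+l}\le2Z+2\eps\eta l\le Z'\qquad\text{for }0\le l\le\frac{\mu Z^2}{4\eta\eps^2}=4^JH .
\]
At all these iterates $\|\nabla f\|\ge\gamma(z)\ge2\eps$. Hence $\tau_\eps>4^JH$ on $E$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:main}}]
Write $\rho=B/(\eta L)$, so that $BH=\rho T/16$. The choice $m=b=1$, $\eta=1/(4L)$ is gradient descent and gives $\Comp=O(nT)$ for every $\delta$.

(a) If $p=\log(1/\delta)\le n$, run SARAH with $\eta=1/(2L)$, $m=\lfloor\sqrt{n/p}\rfloor$ and $b=\lceil8p\rceil m$. Then $\kappa\le1/(32p)$ and $B=O(\sqrt{np})$. Theorem \ref{thm:upper} with $A=e$ gives $t_\delta=O(T)$. This proves the upper bound.

For the lower bound fix a variance-reduced method, and note that $Q\le n+2BH$. Property (V3) gives $\EE\tau_\eps\le16C_0H$, so $\PP(\tau_\eps>144\,C_0H)\le1/9$ at every accuracy. Compare this with Theorem \ref{thm:general} at $\delta=1/9$, and let the accuracy tend to zero. It follows that $\rho\ge c'\sqrt n$, where $c'>0$ depends only on $C_0$. At the given accuracy we thus have $BH\ge c'n$, and so $Q\le(2+1/c')BH$. Theorem \ref{thm:general} and $e^u\ge u$ yield
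\[
B\,t_\delta\ge\frac{BH}{16}\cdot\frac{c\sqrt{n\lambda}\,T}{C_0Q}\ge\frac{c\sqrt{n\lambda}\,T}{16\,C_0(2+1/c')} .
\]

(b) Let $p=\sqrt n\wedge\log(1/\delta)$. If $p=\log(1/\delta)$, take $\eta=1/(2L)$, $m=\sqrt n/p$ and $b=\lceil8p^2m\rceil$. Then $\kappa\le1/(32p^2)$ and $B=O(p\sqrt n)$, and Theorem \ref{thm:upper} with $A=e$ proves the upper bound.

For the lower bound, $B=n/m+2b$ implies $\rho\ge\sqrt{n/\kappa}$. Set $A=\exp(p\sqrt\kappa/(2C_*))$, so that $A^{-C_*\alpha}=e^{-p/2}>\delta$. If Theorem \ref{thm:power} applies, then
\[
B\,t_\delta\ge A\rho T/16\ge(\log A)\sqrt{n/\kappa}\;T/16\ge c\,p\sqrt n\,T .
\]
Otherwise one of its hypotheses fails. Lemma \ref{lem:slope} still gives $Bt_\delta\ge\rho T/16$, so it is enough to show that $\rho\ge c\,p\sqrt n$.
\begin{itemize}
\item If $A<2$, then $p\sqrt\kappa\le C$, and $\rho\ge\sqrt{n/\kappa}\ge c\,p\sqrt n$.
\item If $m<2$ or $M\eta L<640$, then $m<640^2$, because $M\eta L\ge\sqrt{mb}$. So $\rho\ge n/m\ge c\,p\sqrt n$.
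\item If $H<C_*M\log A$, then $H<mp$, because $M\le2m/\sqrt\kappa$. Since $\kappa\le1$, we get $\rho\ge b/(\eta L)\ge m\eta L\ge T/(16p)\ge p\sqrt n$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:stop}}]
The parameters give $16(2p-1)\kappa\le1$. For the analysis, let the run continue after a successful test. Put $\tilde\eps=\eps/3$. Call an epoch \emph{quiet} if its values $\|v_t\|^2$ add up to at most $m\tilde\eps^2$. Call it \emph{misleading} if it is quiet and $\|e_t\|\ge2\tilde\eps$ at one of its iterates. A quiet epoch that is not misleading passes the test.

Number the iterations of an epoch $0,\ldots,m-1$, and let $U_t=m\tilde\eps^2-\sum_{s<t}\|v_s\|^2$. Stop at the first $t$ with $U_{t+1}<0$ or $t=m-1$. This is a stopping time. Since $4(2p-1)\eta^2L^2/b\le1/(4m)$, Lemma \ref{lem:moment} shows that the stopped process
\[
\big(\|e_t\|^2+U_t/(4m)\big)^p
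\]
is a nonnegative supermartingale. It starts at $(\tilde\eps^2/4)^p$. By Ville's inequality, each epoch is misleading with conditional probability at most $16^{-p}$.

By Theorem \ref{thm:upper}, $\sum_t\|v_t\|^2\le32\Delta/\eta$ with probability at least $1-4^{-p}$. In that case at most $k=\lceil288\Delta/(\eta m\eps^2)\rceil$ epochs fail to be quiet. The probability that at least $k$ of the first $2k$ epochs are misleading is at most $\binom{2k}{k}16^{-pk}\le4^{-p}$. So the test succeeds within $2k$ epochs with probability at least $1-2\cdot4^{-p}\ge1-\delta$. Each epoch costs at most $2n+2bm\le20n$ queries, and $nk=O(n+\sqrt{np}\,T)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Fang et al.(2018)]{fang2018}
C. Fang, C. J. Li, Z. Lin and T. Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}.

\bibitem[G\"urb\"uzbalaban et al.(2021)]{gurbuz2021}
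M. G\"urb\"uzbalaban, U. \c{S}im\c{s}ekli and L. Zhu (2021). The heavy-tail phenomenon in SGD. \emph{ICML}.

\bibitem[Hodgkinson and Mahoney(2021)]{hodgkinson2021}
L. Hodgkinson and M. W. Mahoney (2021). Multiplicative noise and heavy tails in stochastic optimization. \emph{ICML}.

\bibitem[Huang et al.(2022)]{huang2022}
D. Huang, J. Niles-Weed, J. A. Tropp and R. Ward (2022). Matrix concentration for products. \emph{Foundations of Computational Mathematics} 22.

\bibitem[Kesten(1973)]{kesten1973}
H. Kesten (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica} 131.

\bibitem[Li(2019)]{li2019}
Z. Li (2019). SSRGD: Simple stochastic recursive gradient descent for escaping saddle points. \emph{NeurIPS}.

\bibitem[Li et al.(2021)]{li2021}
Z. Li, H. Bao, X. Zhang and P. Richt\'arik (2021). PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. \emph{ICML}.

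\bibitem[Liu et al.(2023a)]{liujz2023}
Z. Liu, S. Jagabathula and Z. Zhou (2023a). Near-optimal non-convex stochastic optimization under generalized smoothness. arXiv:2302.06032.

\bibitem[Liu et al.(2023b)]{liu2023}
Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene and H. L. Nguyen (2023b). High probability convergence of stochastic gradient methods. arXiv:2302.14843.

\bibitem[Luo et al.(2026)]{luo2026}
Z. Luo, A. Upadhyay, M. B. Sahin, S. B. Moon, A. Makur and A. Hashemi (2026). Unified high-probability analysis of stochastic variance-reduced estimation. arXiv:2605.15388.

\bibitem[Nguyen et al.(2017)]{nguyen2017}
L. M. Nguyen, J. Liu, K. Scheinberg and M. Tak\'a\v{c} (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}.

\bibitem[Peng et al.(2026)]{peng2026}
Y. Peng, Z. Tang and W. Jia (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

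\bibitem[Pinelis(1994)]{pinelis1994}
I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability} 22.

\bibitem[Reddi et al.(2016)]{reddi2016}
S. J. Reddi, A. Hefny, S. Sra, B. P\'oczos and A. Smola (2016). Stochastic variance reduction for nonconvex optimization. \emph{ICML}.

\bibitem[Rio(2009)]{rio2009}
E. Rio (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{Journal of Theoretical Probability} 22.

\bibitem[Sadiev et al.(2023)]{sadiev2023}
A. Sadiev, M. Danilova, E. Gorbunov, S. Horv\'ath, G. Gidel, P. Dvurechensky, A. Gasnikov and P. Richt\'arik (2023). High-probability bounds for stochastic optimization and variational inequalities: The case of unbounded variance. \emph{ICML}.

\bibitem[Wang et al.(2019)]{wang2019}
Z. Wang, K. Ji, Y. Zhou, Y. Liang and V. Tarokh (2019). SpiderBoost and momentum: Faster variance reduction algorithms. \emph{NeurIPS}.

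\bibitem[Zhong et al.(2024)]{zhong2024}
Y. Zhong, J. Li and S. Lahiri (2024). Probabilistic guarantees of stochastic recursive gradient in non-convex finite sum problems. arXiv:2401.15890.

\end{thebibliography}
\end{document}
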